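# Reparations, Repetition, and Memory — The Cost of Contracts without Regular Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the deontic logic cDL of Kharraz, Azzopardi, Schneider and Leucker, a contract can remember the past by matching a regular expression, or by being in the middle of repairing a violation. We ask whether the second mechanism can replace the first. We consider *plain* contracts, built from norms by conjunction, sequence, reparation and repetition. We use them to enforce *protocols*: finite-state rules that ignore idle steps and constrain the order of joint actions, performed one at a time. When actions may follow each other immediately, we give an obstruction to enforcing a strongly connected protocol, and show that it is the only one if the state is the last action. For example, a plain contract can make three actions take turns, but not two. When every action is preceded by an idle step, every protocol can be enforced, but at a cost that longer pauses do not remove. A credit limit of $n$ needs reparations nested exactly $n$ deep. Eliminating a single regular expression can increase the size doubly exponentially, and this is tight.

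## 1 Introduction

Many clauses of a contract depend on what has happened before. A service may not be used while it is suspended, and a loan cannot be repaid before it is made. A logic for contracts therefore needs a way of remembering the past.

The two-party logic cDL [1] has two. One is to make a clause conditional on a regular expression. The other is deontic: in $C \blacktriangleright C'$ the *reparation* $C'$ comes into force when $C$ is violated, so the clause now in force carries information about earlier behaviour. Contracts without regular expressions are singled out in [1] as the cheap case of its automaton construction, but their expressive power is not considered. In this paper we ask whether reparations can do the work of regular expressions, and at what cost.

We study *plain* contracts, which have no regular expressions and use recursion only to repeat a contract. We use them to enforce *protocols*, finite-state rules on the order of joint actions that ignore idle steps. The answer depends on whether the parties pause between actions.

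- **Without pauses, the answer is no.** No plain contract enforces a strongly connected protocol with a cycle on which some action is banned, but never in two consecutive states. This rules out the suspension clause above. For strongly connected protocols whose state is the last action, there is no other obstruction (Theorem 4.1).
- **With pauses, reparations must nest.** One idle step before each action makes every protocol enforceable. However long the pauses are, a credit limit of $n$ needs reparation depth exactly $n$ and loop depth exactly $n+1$ (Theorem 4.2).
- **With pauses, the cost is doubly exponential.** There are cDL contracts of size $O(n)$ that enforce protocols for which every plain contract has size above $2^{2^n}$. A matching upper bound holds (Theorem 4.3).

The main difficulty is conjunction, which lets clauses share the work and can defeat lower bounds for sequential formalisms. We show that an action arriving after a long pause can only be caught by a loop that keeps restarting during the pause. Restarting erases the loop's memory, which ties it to particular states of the protocol. Its body must then solve the same problem on fewer states.

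Section 2 fixes notation. Section 3 introduces plain contracts and develops this argument, and Section 4 derives the three theorems. Section 5 discusses related work and Section 6 concludes. Two routine proofs are in the appendix.

## 2 Preliminaries

**Interactions.** Fix a finite set $\Sigma$ of actions. A *step* records the actions attempted by each of two parties, and an interaction is a word of steps. We write $e$ for the *idle* step, in which nothing is attempted. For $a\in\Sigma$, the *event* $a$ is the step in which both parties attempt $a$ and nothing else. All words below are over $\Sigma\cup\{e\}$. This restriction only strengthens our lower bounds, while our constructions are claimed for such words alone. A word is *$k$-paced* if every event is immediately preceded by at least $k$ idle steps.

**Contracts.** We recall the informative semantics of [1]. A contract reads steps and reaches at most one verdict: satisfied ($\checkmark$) or violated ($\times$).

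- The norms $O_i(a)$, $F_i(a)$, $P_i(a)$, $\top$ and $\bot$, where $i$ is a party, are decided in one step. On our words, $O_i(a)$ is satisfied only by $a$, $F_i(a)$ is violated only by $a$, $P_i(a)$ and $\top$ are always satisfied, and $\bot$ never is.
- $C;C'$ starts $C'$ on the step after $C$ is satisfied, and is violated if $C$ is.
- $C\blacktriangleright C'$ starts $C'$ on the step after $C$ is violated, and is satisfied if $C$ is.
- $C\wedge C'$ is violated as soon as one conjunct is, and satisfied once both are.
- The trigger $\langle re\rangle C$ starts $C$ on the step after the shortest match of $re$, and is satisfied if a match becomes impossible first.
- $rec\,X.C$ is evaluated by unfolding.

The logic also has a regular expression guard, which our constructions do not use. Regular expressions are built from Boolean tests on a step by $+$, $;$ and $(\cdot)^+$. An infinite word is a *model* of $C$ if no prefix violates $C$. We write $F(a)$ for $F_0(a)$, and $F(A)$ for $\bigwedge_{a\in A}F(a)$, with $F(\emptyset)=\top$.

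**Protocols.** A *protocol* $\Pi$ is a deterministic automaton over $\Sigma$ with a finite state set $Q$, an initial state $q_0$, and a partial transition function $q\cdot a$. We put $q\cdot e=q$. The action $a$ is *banned* at $q$ if $q\cdot a$ is undefined, and *allowed* otherwise. A word is *legal* if its run from $q_0$ is defined.

A contract *enforces $\Pi$ at pace $k$* if its $k$-paced models are exactly the legal $k$-paced infinite words. Any protocol with an illegal word is enforced at every pace by $\langle re\rangle\bot$, where $re$ describes the minimal illegal words.

## 3 Plain Contracts

**Definition 3.1 (Plain contracts).** With $N$ ranging over norms, and the *loop* $C^\infty$ abbreviating $rec\,X.\,C;X$, plain contracts are given by
$$C ::= N \mid C\wedge C \mid C;C \mid C\blacktriangleright C \mid C^\infty .$$

In [1], recursion must be tail recursion, and the unguarded $rec\,X.\,C\blacktriangleright X$ is forbidden because it permits endless procrastination. We read this ban as covering every unguarded recursion through a reparation. Definition 3.1 is then what remains when regular expressions are removed. The wording of [1] could also be read as admitting $rec\,X.\,C;(C'\blacktriangleright(C'';X))$, which procrastinates in the same way. We do not claim our lower bounds for that reading.

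The *size* $|C|$ counts norms and operators, and for full cDL also the symbols of regular expressions. The *loop depth* $\lambda$ and the *reparation depth* $\rho$ are $0$ on norms and take maxima across operators, except that
$$\lambda(C^\infty)=\lambda(C)+1,\qquad \rho(C\blacktriangleright C')=\max(\rho(C)+1,\rho(C')).$$
Thus a chain of reparations $N_1\blacktriangleright(N_2\blacktriangleright\cdots)$ has depth only $1$.

**Example 3.1.** The *suspension* protocol has two states, active (initial) and suspended. From either state, *suspend* leads to suspended and *reinstate* to active. The action *use* preserves the active state and is banned in the other.

The protocol *credit limit $n$* has states $0,\dots,n$ and starts at $0$. The action *lend* adds one and is banned at $n$. The action *repay* subtracts one and is banned at $0$.

### 3.1 Residual Semantics

We describe what remains of a contract after a step in the style of derivatives [5]. Write $[R]_C$ for $R;C^\infty$. We call this a loop with *current round* $R$, and identify $C^\infty$ with $[C]_C$. A norm reads a step $x$ and gives its verdict. The other cases are as follows.

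| $R\cdot x$ | $(R;C)\cdot x$ | $(R\blacktriangleright C)\cdot x$ | $[R]_C\cdot x$ |
|---|---|---|---|
| $\checkmark$ | $C$ | $\checkmark$ | $[C]_C$ (a *restart*) |
| $\times$ | $\times$ | $C$ | $\times$ |
| a term $R'$ | $R';C$ | $R'\blacktriangleright C$ | $[R']_C$ |

Finally, $(R\wedge R')\cdot x$ is $\times$ if $R\cdot x$ or $R'\cdot x$ is. Otherwise it is the conjunction of those of the two that are not $\checkmark$, or $\checkmark$ if both are.

The terms reachable from plain contracts are *residuals*, and each contract has finitely many. A residual *ends* on a word if some prefix takes it to a verdict. Loops are never satisfied. We give $[R]_C$ the size and depths of $C^\infty$, and give verdicts size and depths $0$.

A norm or a loop is its own only *active part*. The active parts of $R\wedge R'$ are those of both conjuncts. Those of $R;C$ and $R\blacktriangleright C$ are those of $R$. A residual is *alert* if one of its active parts is a norm.

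The *default value* $d$ is $1$ on $\checkmark$ and on norms satisfied by $e$. It is $0$ on $\times$, on the other norms, and on loops. It takes the minimum across $\wedge$ and $;$ and the maximum across $\blacktriangleright$.

**Lemma 3.1 (One step).** *Let $R$ be a residual and $x$ a step.*

1. *Size and depths do not increase from $R$ to $R\cdot x$. If no active part ends on $x$, then $R\cdot x$ is $R$ with each active part $A$ replaced by $A\cdot x$. Otherwise $|R\cdot x|<|R|$; in particular this holds if $R$ is alert.*
2. *If $R\cdot x=\checkmark$, then $R$ is alert.*
3. *If $A\cdot x=\times$ for an active part $A$, but $R\cdot x\neq\times$, then $\rho(A)<\rho(R)$.*
4. *If $x=e$ or $R$ is not alert, then $d(R\cdot x)=d(R)$.*

*Proof sketch.* By induction on $R$; see the appendix. ∎

By item 1, the current round of a loop has smaller size and loop depth than the loop, and no greater reparation depth. Item 4 is the key fact: a residual that is waiting only for loops cannot change its default value, whichever loop ends and for whatever reason.

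### 3.2 Sentinels

Fix a protocol and a pace $k\ge0$. A *zone* is a nonempty set $H$ of states, any of which can be reached from any other without leaving $H$. An *exit* of $H$ is a pair $(t,a)$ with $t\in H$ and $t\cdot a$ undefined or outside $H$.

For $p\in H$, let $W(p,H)$ be the set of finite $k$-paced words whose run from $p$ stays in $H$. It is prefix-closed and contains $e^*$. If $u\in W(p,H)$ and $v\in W(p\cdot u,H)$, then $uv\in W(p,H)$.

A residual is *silent from $p$* (in $H$) if it ends on no word of $W(p,H)$. A *family* is a finite multiset of residuals. Its size is the sum of their sizes, and its depths are the maxima of their depths.

**Definition 3.2 (Monitoring).** Let $E$ be a nonempty set of exits of a zone $H$, and let $p\in H$. A *test word* is a word $v\,e^k a\,e^\omega$ with $v\in W(p,H)$ and $(p\cdot v,a)\in E$. A family *monitors* $E$ from $p$ if all its members are silent from $p$, and on each test word some member ends. It *confirms* $E$ if, moreover, on each test word some member is satisfied.

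We omit $p$ when it does not matter.

**Observation 3.1.** *If $Q$ is a zone and a plain contract $C$ enforces $\Pi$ at pace $k$, then $\{C\}$ monitors every nonempty set of exits of $Q$.*

Indeed, test words from $q_0$ are illegal, so they violate $C$. A word of $W(q_0,Q)$ has both a legal and an illegal $k$-paced continuation, so $C$ cannot end on it.

We first reduce a monitoring family to loops that can always finish their current round.

**Lemma 3.2 (Reduction to loops).** *If $\mathcal R$ monitors $E$, then there is a nonempty family $\mathcal L$ of loops that monitors $E$ from some $p\in H$, such that:*

1. *$|\mathcal L|\le|\mathcal R|$, $\lambda(\mathcal L)\le\lambda(\mathcal R)$ and $\rho(\mathcal L)\le\rho(\mathcal R)$, and the last inequality is strict if $\mathcal R$ confirms $E$;*
2. *for all $L\in\mathcal L$ and $v\in W(p,H)$, the current round of $L\cdot v$ is not silent from $p\cdot v$.*

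*Proof.* Call a family *good* if it monitors $E$ from some state and has size and depths at most those of $\mathcal R$. If $\mathcal R$ confirms $E$, we require in addition that on each test word some member $L$ is satisfied, or ends and has $\rho(L)<\rho(\mathcal R)$. The family $\mathcal R$ is good. Let $\mathcal L$ be a good family of least size, with start state $p$. It is nonempty because test words exist. For every $v\in W(p,H)$, the family $\mathcal L\cdot v$ is good from $p\cdot v$.

Let $L\in\mathcal L$. No active part of $L$ ends on a word of $W(p,H)$, since a shortest such word $v$ would give $|\mathcal L\cdot v|<|\mathcal L|$ by Lemma 3.1(1). In particular, all active parts of $L$ are loops.

Suppose $L$ is not itself a loop, and replace it by its active parts. They are silent, and whenever $L$ ends one of them does. If $L$ is satisfied on a word, a first part $A$ to end is violated while $L$ is not, so $\rho(A)<\rho(L)$ by Lemma 3.1(3). The new family is therefore good and smaller, a contradiction. So $\mathcal L$ consists of loops.

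Suppose the current round of some $L\cdot v$ is silent from $p\cdot v$. In $\mathcal L\cdot v$, replace that loop by its round. A loop is never satisfied, and it cannot end unless its current round does. So we again get a smaller good family. This proves item 2.

Finally, suppose $\mathcal R$ confirms $E$. As loops are never satisfied, members with $\rho(L)=\rho(\mathcal R)$ could be deleted. By minimality there are none. ∎

For the next two lemmas, fix $\mathcal L$ and $p$ as in Lemma 3.2. For $a\in\Sigma$, let $\mathcal L_a$ consist of the members $[R]_C$ such that $C^\infty$ is violated on $e^j a\,e^\omega$ for some $j\ge k$. We call them the *sentinels* for $a$.

**Lemma 3.3 (Sentinels).**

1. *Every member of $\mathcal L$ restarts on some word of $W(p,H)$.*
2. *Along words of $W(p,H)$, a member of $\mathcal L_a$ restarts only on steps that lead to a state $t$ for which $(t,a)$ is an exit of $H$.*
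3. *If $v\in W(p,H)$ and $(p\cdot v,a)\in E$, then some member of $\mathcal L_a$ restarts infinitely often on $v\,e^\omega$.*

*Proof.* (1) The current round of a member ends on some word of $W(p,H)$. It cannot be violated, as the member is silent.

(2) Suppose a sentinel for $a$ restarts on the last step of $v\in W(p,H)$. It is then violated on $v\,e^j a\,e^\omega$ for some $j\ge k$. If $(p\cdot v,a)$ were not an exit, every prefix of this word would lie in $W(p,H)$, contradicting silence.

(3) We first claim that, for all $L\in\mathcal L$ and $u\in W(p,H)$, the current round $S$ of $L\cdot u$ has $d(S)=1$. Take a counterexample with $|S|$ least. If $S$ is alert, let $u'=e$. Otherwise, let $u'$ be a shortest word of $W(p\cdot u,H)$ on which an active part of $S$ ends. It exists by Lemma 3.2(2), and $S$ neither ends nor becomes alert on its proper prefixes.

In both cases Lemma 3.1 gives $d(S\cdot u')=0$ and $|S\cdot u'|<|S|$. Thus $S\cdot u'\ne\checkmark$, and $S\cdot u'\neq\times$ because $L$ is silent. So $S\cdot u'$ is the current round of $L\cdot uu'$ and is a smaller counterexample. This proves the claim. Together with (1), it also gives $d(C)=1$ for every member $[R]_C$.

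Now choose $m\ge k$ at least as large as the number of residuals reachable from any member. Some $L\in\mathcal L$ is violated on the test word $v\,e^m a\,e^\omega$. Write $L\cdot v e^m=[S]_C$.

The round $S$ is alert. Otherwise $d(S\cdot a)=d(S)=1$ by Lemma 3.1(4). All later steps are idle and $d(C)=1$, so by the same item neither this round nor a later one could be violated.

By the choice of $m$, the residual $[S]_C$ lies on a cycle of idle steps. This cycle contains a restart, since otherwise the size of the round would fall on leaving $S$ and never rise again. Hence $L$ restarts infinitely often on $v\,e^\omega$. Moreover $[S]_C=C^\infty\cdot e^j$ for arbitrarily large $j$. As $[S]_C$ is violated on $a\,e^\omega$, we have $L\in\mathcal L_a$. ∎

Sentinels for $a$ cannot restart where $a$ is harmless, and one of them must restart when the protocol rests where $a$ is being monitored. Their rounds must therefore detect the passage from one situation to the other.

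**Lemma 3.4 (Descent).** *Let $(t,a)\in E$. Let $H'\subseteq H$ be a zone containing no state $t'$ for which $(t',a)$ is an exit of $H$. Let $E'$ be a nonempty set of exits of $H'$, all leading to $t$. Then some family $\mathcal R'$ confirms $E'$ in $H'$, with*
$$|\mathcal R'|\le|\mathcal L_a|,\qquad \lambda(\mathcal R')<\lambda(\mathcal L),\qquad \rho(\mathcal R')\le\rho(\mathcal L).$$

*Proof.* Choose $u\in W(p,H)$ with $p'=p\cdot u\in H'$. Let $\mathcal R'$ consist of the current rounds of the members of $\mathcal L_a\cdot u$. The three bounds follow.

On words of $W(p',H')$ these rounds are not violated, because $\mathcal L$ is silent. They are not satisfied either, by Lemma 3.3(2).

Let $v\,e^k a'e^\omega$ be a test word for $E'$ from $p'$. Then $uv\,e^k a'$ lies in $W(p,H)$ and leads to $t$. By Lemma 3.3(3), some sentinel for $a$ restarts during the idle steps that follow. So the round it was in after $u$ is satisfied on the test word. ∎

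These proofs use nothing about norms except that they are decided in one step. The lower bounds below therefore also hold if arbitrary Boolean tests on a step are added as atoms.

## 4 Analysis

### 4.1 Interactions without Pauses

The ban on $a$ *flickers* if the protocol has a closed walk of events on which $a$ is banned at some state, but never at two consecutive states. A *succession protocol* has $Q=\Sigma$ and $t\cdot a=a$ whenever this is defined. It says which action may follow which.

**Theorem 4.1 (Flickering bans).** *If a plain contract enforces a strongly connected protocol at pace $0$, then no ban flickers. Conversely, a strongly connected succession protocol in which no ban flickers is enforced at pace $0$ by a plain contract.*

*Proof.* Suppose a plain contract enforces the protocol and the ban on $a$ flickers. Apply Observation 3.1 and Lemma 3.2 with $H=Q$ and all its exits. Call $\mathcal L_a$ alert when the current round of one of its members is. By Lemma 3.1, a sentinel can restart only on a step read while $\mathcal L_a$ is alert. A step without restarts does not increase the total size of the rounds, and decreases it if $\mathcal L_a$ is alert.

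Move to a state of the closed walk at which $a$ is allowed. Then follow the walk forever, inserting idle steps as follows.

- Where $a$ is allowed, idle until $\mathcal L_a$ is not alert, then take the next event. These idle steps cause no restart by Lemma 3.3(2), so finitely many suffice.
- Where $a$ is banned, idle until $\mathcal L_a$ is alert, then take the next event. The wait is finite by Lemma 3.3(3), and the event leads to a state where $a$ is allowed.

Each step is read while $\mathcal L_a$ is not alert, or leads to a state where $a$ is allowed. So no sentinel for $a$ ever restarts. Yet each visit to a state banning $a$ decreases the total size of the rounds, a contradiction.

For the converse, fix an action $a$ whose set $Z\subseteq\Sigma$ of banning states is nonempty, and let $m=|Z|$. Define
$$B_0=\top,\qquad B_{i+1}=F(a)\wedge\big(F(\Sigma\setminus Z)\blacktriangleright(F(Z)^\infty\blacktriangleright B_i)\big).$$
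Let $C_a$ be $B_m^\infty$ if $q_0\in Z$, and $F(Z)^\infty\blacktriangleright B_m^\infty$ otherwise.

Started in a state of $Z$, the contract $B_{i+1}$ is violated by $a$, and is satisfied by any legal step that stays in $Z$. After a legal step leaving $Z$, it waits for the run to return to $Z$ and then starts $B_i$.

If $B_0$ were started after a legal prefix, then two of $B_m,\dots,B_0$ would have been started in the same state. The run between them, with idle steps removed, would make the ban flicker. So along a legal prefix, $C_a$ checks the next step against $F(a)$ exactly when the state is in $Z$, and it cannot be violated in any other way. The conjunction of the contracts $C_a$ enforces the protocol. ∎

**Corollary 4.1.** *At pace $0$, no plain contract enforces suspension, or a credit limit $n\ge1$. The protocol requiring $r\ge2$ actions to occur in a fixed cyclic order is enforced at pace $0$ by a plain contract if and only if $r\ge3$.*

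*Proof.* The ban on *use* flickers between active and suspended, and the ban on *repay* flickers between $0$ and $1$. The cyclic order is a succession protocol in which each action is banned at $r-1$ consecutive states of the only cycle. ∎

The ban on procrastination matters here. With the forbidden $\mathit{wait}=rec\,X.\,O_0(\mathit{suspend})\blacktriangleright X$, suspension is enforced at pace $0$ by
$$\mathit{wait};\big(F(\mathit{use})\wedge(F(\mathit{reinstate})\blacktriangleright \mathit{wait})\big)^\infty .$$

### 4.2 Reparation Depth

A pause removes the obstruction. The contract $F(a)^\infty\blacktriangleright\top$ waits for $a$ and is satisfied one step later, and at pace $1$ nothing happens on that step.

**Proposition 4.1.** *Over a fixed alphabet, every protocol with $m$ states is enforced at every pace $k\ge1$ by a plain contract of size $2^{O(m\log m)}$.*

*Proof sketch.* We adapt state elimination [13], with one conjunct for each state from which the protocol might be broken. See the appendix. ∎

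This construction nests reparations deeply. The next theorem shows that deep nesting is unavoidable, even for a counter.

**Theorem 4.2 (Depth hierarchy).** *Let $n,k\ge1$. Among plain contracts that enforce credit limit $n$ at pace $k$, the least reparation depth is $n$ and the least loop depth is $n+1$. One contract attains both.*

*Proof.* Let $C$ enforce the protocol, and let $H_i=\{i,\dots,n\}$. This is a zone, and *repay* leaves it only from $i$. By Observation 3.1, $\mathcal R_0=\{C\}$ monitors the exit $(0,\mathit{repay})$ of $H_0$.

Given $\mathcal R_i$ monitoring the exit $(i,\mathit{repay})$ of $H_i$, take $\mathcal L_i$ from Lemma 3.2. If $i<n$, Lemma 3.4 gives a family $\mathcal R_{i+1}$ confirming the exit $(i+1,\mathit{repay})$ of $H_{i+1}$. Hence
$$\lambda(\mathcal L_{i+1})\le\lambda(\mathcal R_{i+1})<\lambda(\mathcal L_i),\qquad \rho(\mathcal L_{i+1})<\rho(\mathcal R_{i+1})\le\rho(\mathcal L_i).$$
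Since $\mathcal L_n$ contains a loop, $\lambda(C)\ge n+1$ and $\rho(C)\ge n$.

For the upper bound, define for distinct actions $a,b$:
$$U_0(a,b)=F(b)^\infty,\qquad U_{j+1}(a,b)=\big(F(b)\wedge(F(a)\blacktriangleright(U_j(a,b)\blacktriangleright\top))\big)^\infty .$$
Then $\rho(U_j)=j$ and $\lambda(U_j)=j+1$. Consider a $1$-paced word. As long as the $a$'s have never outnumbered the $b$'s by more than $j$, the contract $U_j(a,b)$ is violated exactly when the $b$'s first outnumber the $a$'s. This follows by induction on $j$: after an $a$, the inner contract waits for the matching $b$, and $\top$ consumes the idle step that follows.

Write $V_j=U_j(\mathit{repay},\mathit{lend})$ and take
$$U_n(\mathit{lend},\mathit{repay})\ \wedge\ \big(V_0\blacktriangleright(V_1\blacktriangleright\cdots(V_{n-1}\blacktriangleright V_n))\big).$$
Up to the first illegal event, the first conjunct is violated exactly by a repayment at $0$. In the second, $V_j$ starts after the balance first reaches $j$, and is violated when it would first reach $j+1$. So this conjunct is violated exactly by a loan at $n$. The contract has the required depths. ∎

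### 4.3 Succinctness

**Theorem 4.3 (Eliminating regular expressions).** *Let $k\ge1$.*

1. *Over an alphabet of seven actions there are cDL contracts $K_n$, for $n\ge2$, of size $O(n)$, with one regular expression and no reparation or conjunction. Each enforces a protocol at pace $k$. Every plain contract with the same $k$-paced models as $K_n$ has size greater than $2^{2^n}$ and reparation depth greater than $2^n$.*
2. *Over any fixed alphabet, if a cDL contract of size $n$ enforces a protocol at pace $k$, then so does a plain contract of size $2^{2^{O(n)}}$.*

*Proof.* (2) The deterministic automaton of the contract [1, Section 4.1] has $2^{O(n)}$ states. It uses subset constructions for expressions, products for conjunctions and guards, and disjoint unions otherwise. Write event sequences with exactly $k$ idle steps before each event. Two legal sequences reaching the same automaton state have the same legal continuations. So the minimal equivalent protocol has $2^{O(n)}$ states, and Proposition 4.1 applies.

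(1) Let $\Delta=\{0,1,c,\#\}$ and $\Sigma=\Delta\cup\{\dashv,b_1,b_2\}$.

**A long word.** Put $s_1\cdots s_{n+1}=\#0^n$, and continue by $s_j=f(s_{j-n-1},s_{j-1})$ until the first occurrence of $\dashv$, say $s_\ell$. Here $f(\#,c)={\dashv}$, and $f(\#,\beta)=\#$ for $\beta\ne c$. For $\alpha\ne\#$, the value $f(\alpha,\beta)$ is given below.

| | $\beta\in\{\#,c\}$ | $\beta\in\{0,1\}$ |
|---|---|---|
| $\alpha=1$ | $c$ | $1$ |
| $\alpha\in\{0,c\}$ | $1$ | $0$ |

This is an $n$-bit counter, least significant bit first, in which $c$ is a zero that passes on a carry. It stops after overflowing, so $\ell>2^n$.

**The protocol.** For $1\le j\le\ell$, the protocol $\Pi_n$ has states $g_j$, $(j,1)$, $(j,2)$ and $h_j$. It starts at $g_1$ and has transitions
$$g_j\xrightarrow{b_i}(j,i)\xrightarrow{b_i}h_j\quad(i=1,2),\qquad h_j\xrightarrow{s_j}g_{j+1}\quad(j<\ell).$$
The action $\dashv$ is banned at $h_\ell$. Every other event is a *deviation* and leads to $g_1$.

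**A short contract.** For $A\subseteq\Delta\cup\{\dashv\}$, let $\widehat A$ be the expression $(e+b_1+b_2)^+;A$. We identify a symbol with its singleton, and write $\bar\alpha$ for $(\Delta\cup\{\dashv\})\setminus\{\alpha\}$. Let $re=re_1+re_2+re_3$, where:

- $re_1$ describes the words that have no $\dashv$ before their last step, and whose last step is the first event to depart from the format $((b_1b_1+b_2b_2)(\Delta+{\dashv}))^\omega$. This is a regular set of nonempty words independent of $n$.
- $re_2=\widehat{\bar s_1}+\widehat{s_1};(\widehat{\bar s_2}+\cdots+\widehat{s_n};\widehat{\bar s_{n+1}})$ finds an error among the first $n+1$ symbols.
- $re_3=r+\widehat\Delta^{\,+};r$ finds an error in the recurrence, where
$$r=\sum_{\alpha,\beta\in\Delta}\widehat\alpha;\widehat\Delta^{\,n-1};\widehat\beta;\widehat{\overline{f(\alpha,\beta)}}$$
and the power is written out as a sequence.

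The size of $re$ is $O(n)$. Consider a word read from $g_1$, up to its first deviation or banned event. If it stops at a deviation, the shortest match of $re$ ends there. Before it stops, a match remains possible, since a deviation can be appended. If it stops at the banned event, nothing has matched, and no match is possible any more because no matching word has $\dashv$ before its last step. Now put
$$K_n=\big(rec\,X.\langle re\rangle(\top;X)\big);\bot .$$
On a $1$-paced word, $\top$ consumes the idle step after each deviation, and the trigger starts again at $g_1$. The recursion is satisfied exactly at a banned event, and then $\bot$ is violated. So $K_n$ enforces $\Pi_n$ at pace $k$.

**The lower bound.** Let $G_j$ consist of $g_j$ and all states of index below $j$. Let $M_j=G_j\cup\{(j,1),(j,2)\}$ and $H_j=M_j\cup\{h_j\}$. These are zones, because every state has a deviation to $g_1$. Moreover:

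- $s_j$ leaves $H_j$ only from $h_j$;
- $b_i$ leaves $M_j$ only from $(j,i)$;
- $b_i$ leaves $G_j$ only from $g_j$.

Let $\sigma(j)$ be the least size of a family that monitors the exit $(h_j,s_j)$ of $H_j$. A plain contract $C$ enforcing $\Pi_n$ at pace $k$ has $|C|\ge\sigma(\ell)$, by Observation 3.1. Also $\sigma(1)\ge2$, by Lemma 3.2.

Let $j\ge2$, and take a family attaining $\sigma(j)$. Lemmas 3.2 and 3.4 give a family, no larger, that monitors both exits $((j,1),b_1)$ and $((j,2),b_2)$ of $M_j$. Apply Lemma 3.2 to it, obtaining $\mathcal L$.

The subfamilies $\mathcal L_{b_1}$ and $\mathcal L_{b_2}$ are disjoint. Indeed, every member restarts somewhere by Lemma 3.3(1), while a sentinel for $b_i$ restarts only at $(j,i)$ by Lemma 3.3(2).

For each $i$, Lemma 3.4 gives a family of size at most $|\mathcal L_{b_i}|$ that monitors the exit $(g_j,b_i)$ of $G_j$. Lemmas 3.2 and 3.4 turn this into a family, no larger, that monitors the exit $(h_{j-1},s_{j-1})$ of $H_{j-1}$. Hence
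$$\sigma(j)\ge|\mathcal L_{b_1}|+|\mathcal L_{b_2}|\ge2\sigma(j-1),$$
and $|C|\ge2^\ell>2^{2^n}$.

Finally, start from $\{C\}$ and follow the same descents, always with $i=1$. There are $3(\ell-1)$ of them. Each yields a confirming family, so the next application of Lemma 3.2 lowers the reparation depth. Thus $\rho(C)\ge3(\ell-1)>2^n$. ∎

## 5 Related Work

**Deontic logics.** The logic and its semantics are those of [1], which builds on the contract language CL [16] among others. Chains of reparations were studied proof-theoretically by Governatori and Rotolo [10]. Azzopardi, Pace and Schapachnik [2] contrast catch-all reparations with reparations for specific violations. The operator of cDL is of the first kind, which is what Lemma 3.1(4) exploits. We know of no earlier depth hierarchy or succinctness bound for reparations in these logics.

**Structured control flow.** Böhm and Jacopini [4] showed that loops and conditionals suffice when auxiliary variables are available. Without variables, Kosaraju [11] obtained a hierarchy of multi-level exits, and Kozen and Tseng [12] gave a propositional counterexample. Ten Cate and Kappé [6] showed that no finite set of regular control flow operations generates all deterministic regular control flow. Sequence and reparation also resemble the sequence and fallback nodes of behaviour trees, whose expressiveness was compared with automata by Biggar, Zamani and Shames [3], leaving parallel nodes aside. These results concern sequential control. Our bounds allow parallel composition to be nested freely with loops.

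**Regular expressions.** Removing one state for each level of nesting goes back to Eggan [7] and to Ehrenfeucht and Zeiger [8], and Lemma 3.4 follows that pattern. Gelade and Neven [9] proved doubly exponential bounds for eliminating complement and intersection from regular expressions. Describing the errors in a long computation by a short expression, as in $K_n$, is the technique of Meyer and Stockmeyer [14].

In the bounds of [7,8,9], the target formalism has no intersection. Boolean operators can change the picture: intersection saves up to two exponentials [9], and a recent preprint bounds star height by three once complement is allowed [15]. Theorems 4.2 and 4.3 show that, for plain contracts, the hierarchy and the doubly exponential cost survive conjunction.

## 6 Conclusions

We have compared the two ways in which a cDL contract remembers the past. Without pauses, plain contracts cannot enforce even a suspension clause. With pauses they enforce every protocol, but a credit limit of $n$ needs $n$ nested reparations, and removing regular expressions has doubly exponential cost in the worst case.

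Several questions remain. Theorem 4.1 is a characterisation only for strongly connected succession protocols, and we do not know whether enforceability at pace $0$ is decidable in general. It would be useful to know how far the bounds fall when recursion through a reparation is admitted. Finally, our constructions preserve models only. They use repaired violations for control, so they need not preserve the blame and mistake scores of [1].

## A Remaining Proofs

**Proof of Lemma 3.1.** We use induction on $R$, treating norms and loops as base cases. A norm is alert and ends at once, and on $e$ its verdict is its default value. A loop either is violated or remains a loop with the same size and depths, and its default value stays $0$. All four items follow in these cases.

(1) If no active part ends, the operands containing active parts are updated by induction and the operator stays in place. If an active part ends, the operand containing it shrinks by induction. The result is then a verdict, a single operand, or the same operator with a smaller operand. No case increases size or either depth.

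(2) A sequence cannot be satisfied in one step. A reparation is satisfied in one step only if its left operand is, and a conjunction only if both operands are. Induction gives an active norm.

(3) If $R=R'\blacktriangleright C$, then $\rho(A)\le\rho(R')<\rho(R)$. If $R$ is a sequence or a conjunction, the operand containing $A$ is not violated, and induction applies to it.

(4) The hypothesis passes to the operands that read $x$, so their default values are preserved. It remains to check the rules that remove an operator. For $;$ and $\wedge$ these agree with $\min(1,y)=y$ and $\min(0,y)=0$. For $\blacktriangleright$ they agree with $\max(1,y)=1$ and $\max(0,y)=y$. ∎

**Proof of Proposition 4.1.** Send undefined transitions to a new state $\dagger$. For $S\subseteq Q$ and $t\notin S$, we define contracts by induction on $|S|$:
$$\mathit{Go}(S,p,t)=\begin{cases}\top&\text{if }p=t,\\ \mathit{Hit}(S,p,t)\blacktriangleright\top&\text{if }p\in S,\\ \top^\infty&\text{otherwise.}\end{cases}$$
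For $p\in S$, let
$$\mathit{Hit}(S,p,t)=\bigwedge_{s\in S}\Big(\mathit{Go}(S\setminus\{s\},p,s)\,;\big(\textstyle\bigwedge_{a\in\Sigma}D_{s,a}\big)^\infty\Big).$$
Here $D_{s,a}$ is $F(a)$ if $s\cdot a=t$, and $F(a)\blacktriangleright\mathit{Go}(S\setminus\{s\},s\cdot a,s)$ otherwise.

Consider a $1$-paced word and its run from $p$. We show two claims together by induction on $|S|$.

- $\mathit{Hit}(S,p,t)$ is violated on the step at which the run first leaves $S$, provided it then enters $t$. Otherwise it reaches no verdict.
- $\mathit{Go}(S,p,t)$ is satisfied on the step after the run arrives at $t$, provided all earlier states lie in $S$. If $p=t$, this is the first step. Otherwise it reaches no verdict.

The second claim follows from the first for the same $S$. The step on which $\mathit{Go}$ is satisfied is idle. Each $\mathit{Go}$ is started at the beginning of the word or just after an event, so the word it reads is again $1$-paced.

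For the first claim, consider the conjunct for $s$. By induction, its loop starts in state $s$ if the run reaches $s$ within $S$, and never starts otherwise. A round is satisfied at once by an idle step, and is violated by an event leading to $t$. After any other event it waits for a return to $s$ within $S$, and waits forever if there is none. Every event read at $s$ before the run leaves $S$ is therefore the first step of a round. So this conjunct is never satisfied, and is violated exactly when the run first leaves $S$ by a transition from $s$ to $t$. Taking the conjunction over $s$ proves the claim.

Thus $\mathit{Hit}(Q,q_0,\dagger)$ enforces the protocol at pace $1$, and hence at every larger pace. If $z(i)$ bounds the sizes of these contracts for $|S|=i$, then $z(i)\le i(|\Sigma|+1)(z(i-1)+O(1))$. This gives $z(m)=2^{O(m\log m)}$. ∎
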